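# Semi-Discrete Optimal Transport: A Short Proof of Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taşkesen, Shafieezadeh-Abadeh and Kuhn showed that the optimal transport distance from the uniform measure on a hypercube to a two-point measure is #P-hard to compute. Their proof runs a binary search over transport problems and relies on the hardness of approximating polytope volumes. We give a direct proof that uses only symmetry, a Taylor expansion and a congruence. It reads the number of perfect matchings of a graph off a single transport distance. The argument covers every exponent $p\ge 1$ of the Euclidean cost, and it shows that the problem remains hard when the two atoms have equal probabilities.

## 1. Introduction

An optimal transport problem is *semi-discrete* if exactly one of its two marginals is discrete. The basic limit on solving such problems in high dimensions is due to Taşkesen et al. (2023a, Theorem 2.2). They establish #P-hardness for the cost $\|x-y\|^p$, $p\geq 1$, when one marginal is uniform on $[0,1]^d$ and the other has two atoms. This theorem motivates the regularization schemes and algorithms in the rest of their paper, and it is the subject of this note.

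The original proof fixes the atoms and varies their probabilities $t$ and $1-t$. Kantorovich duality and differentiation over moving domains show that the transport distance is minimal when $t$ equals the volume of a knapsack polytope. Strict convexity in $t$, whose proof is omitted there, then allows a binary search to approximate this volume. The link to counting is imported from Hanasusanto et al. (2016, Lemma 1), who add an error analysis to the argument of Dyer and Frieze (1988). That argument recovers a signed count of knapsack solutions from several volumes by polynomial interpolation, and it needs a further reduction to remove the signs. Taşkesen et al. (2023b) give a primal version of the search argument for the uniform measure on $\{0,1\}^d$, where no volumes arise. We know of no proof for the solid cube that avoids the search or the hardness of volume computation.

This note makes the following contributions.

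i. We place two equally likely atoms symmetrically about the center of the cube. The optimal plan is then evident, so duality, convexity and binary search are not needed.

ii. We replace volumes and interpolation with one congruence. The only hardness result that we import is Valiant's theorem on the permanent.

iii. We obtain a reduction with an explicit error tolerance that makes one oracle call. If $p$ is irrational, a second call on a one-dimensional instance supplies the digits of $p$.

Several ingredients are borrowed. Transport to the nearest atom already appears in Taşkesen et al. (2023a, Lemma 2.4). Formulas that express integrals over a cube as alternating sums over its vertices go back to Pólya (1913) and Barrow and Smith (1979); see Marichal and Mossinghoff (2008) for their history. Their use in hardness proofs, with the signs controlled through cardinalities, follows Dyer and Frieze (1988). Gopalan et al. (2015, Lemma 4.4) prove that the mean absolute value of a linear form on the *discrete* cube is #P-hard by comparing the coefficient vectors $(2a,0)$ and $(2a,1)$. Our vector $(qa,1)$ is a variant of theirs, combined with the standard device of reading a coefficient off one large integer. The encoding of a graph by digits and a balancing number is that of Karp (1972).

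Section 2 contains the proof, and Appendix A verifies that the reduction runs in polynomial time.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, $\delta_y$ for the point mass at $y$, and $[n]=\{1,\dots,n\}$. The random vector $u$ is uniform on $[-1,1]^d$, and we set $M(v)=\mathbb E|v^\top u|$ for $v\in\mathbb R^d$.

## 2. Hardness of Transport to Two Atoms

For probability measures $\mu$ and $\nu$ on $\mathbb R^d$, let
$$
W_c(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\mathbb E_{(x,y)\sim\pi}[c(x,y)],
$$
where $\Pi(\mu,\nu)$ is the set of joint distributions with marginals $\mu$ and $\nu$. In what follows, the input consists of the rational atoms and probabilities of $\nu$. As $W_c(\mu,\nu)$ may be irrational, we only ask an oracle for polynomially many of its binary digits, which an exact oracle also provides. Hardness refers to polynomial-time Turing reductions.

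**Theorem 2.1** (Hardness). Fix any real $p\ge1$, let $c(x,y)=\|x-y\|^p$, and let $\mu$ be the Lebesgue measure on $[0,1]^d$. Then it is #P-hard to compute $W_c(\mu,\nu)$ for a given two-point probability measure $\nu$ on $\mathbb R^d$. This remains true if both atoms have probability $1/2$.

We prove Theorem 2.1 with the measures
$$
\nu_v=\tfrac12\delta_{y_+}+\tfrac12\delta_{y_-},\qquad y_\pm=\tfrac12(\mathbf 1\pm v),\qquad v\in\mathbb R^d\setminus\{0\}.
$$
The first lemma shows that $W_c(\mu,\nu_v)$ reveals $M(v)$ up to an error that does not grow with $v$. Since $M$ is positively homogeneous, scaling $v$ makes this error negligible.

**Lemma 2.2** (Symmetric atoms). If $r=\|v\|\ge 6pd$, then
$$
\left|\,\frac{r^2}{p}\Big(1-(2/r)^p\,W_c(\mu,\nu_v)\Big)-M(v)\right|\le 5pd^2 .
$$

*Proof.* The point $x=(\mathbf 1+u)/2$ has law $\mu$ and satisfies $4\|x-y_\pm\|^2=r^2\mp2v^\top u+\|u\|^2$. The nearer atom is thus determined by the sign of $v^\top u$, and each sign has probability $1/2$. Sending $x$ to the nearer atom is therefore a feasible plan. It is optimal because it minimizes the cost for every $x$. Hence,
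$$
(2/r)^p\,W_c(\mu,\nu_v)=\mathbb E\big[(1+z)^{p/2}\big],\qquad\text{where}\quad z=\frac{\|u\|^2-2|v^\top u|}{r^2}. \tag{1}
$$
We have $|z|\le 3d/r\le 1/(2p)$. For $|t|\le 1/(2p)$, the second derivative of $(1+t)^{p/2}$ has absolute value
$$
\tfrac p2\,\big|\tfrac p2-1\big|\,(1+t)^{p/2-2}\le\tfrac{p^2}{4}\max\{2^{3/2},e^{1/4}\}\le p^2 .
$$
Taylor's theorem and the identity $\mathbb E\|u\|^2=d/3$ now give
$$
\left|\,\mathbb E\big[(1+z)^{p/2}\big]-1-\frac{p}{r^2}\Big(\frac d6-M(v)\Big)\right|\le\frac{9p^2d^2}{2r^2}.
$$
The claim follows by multiplying by $r^2/p$, because $d/6+9pd^2/2\le5pd^2$. $\square$

The second lemma shows that $M$ encodes a signed count of the partitions of a list of integers into two parts with equal sums.

**Lemma 2.3** (Congruence). Let $n$ be even, $a\in\mathbb Z^n$, and $q\ge2$ an integer. Set $d=n+1$, $w=(qa,1)\in\mathbb Z^d$ and $K=2^d(d+1)!\,w_1\cdots w_d$. Then $K\,M(w)$ is an integer, and
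$$
K\,M(w)\equiv 2\sum_{s\in\{\pm1\}^n:\ a^\top s=0}s_1\cdots s_n\pmod q .
$$

*Proof.* The functions $h_j(t)=t^j|t|$ satisfy $h_j'=(j+1)h_{j-1}$ for $j\geq 1$. For all $t\in\mathbb R$ and $j\in[d]$, even if $w_j=0$, we thus have
$$
2(j+1)w_j\;\mathbb E\big[h_{j-1}(t+w_ju_j)\big]=h_j(t+w_j)-h_j(t-w_j).
$$
Using this identity to integrate out $u_1,\dots,u_d$ in turn from $M(w)=\mathbb E[h_0(w^\top u)]$, we find
$$
K\,M(w)=\sum_{s\in\{\pm1\}^n}s_1\cdots s_n\Big[h_d(q\,a^\top s+1)-h_d(q\,a^\top s-1)\Big].
$$
Here $h_d(t)=\operatorname{sgn}(t)\,t^{d+1}$, and the exponent $d+1$ is even. If $a^\top s\ne0$, the two arguments of $h_d$ have the same sign and are congruent to $\pm1$ modulo $q$, so the bracket is a multiple of $q$. If $a^\top s=0$, the bracket equals $2$. $\square$

*Proof of Theorem 2.1.* By Valiant (1979), it is #P-hard to compute the permanent of a 0/1 matrix, that is, the number $P$ of perfect matchings of a bipartite graph. Consider such a graph with vertex set $[2k]$ and edges numbered $1,\dots,m$. Adding an edge between two new vertices does not change $P$, so we may assume that $m$ is odd. Set $n=m+1$ and $q=2^{m+3}$, and define $a\in\mathbb Z^n$ by
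$$
a_e=q^i+q^j\quad\text{if edge } e\in[m]\text{ joins } i \text{ and } j,\qquad a_n=2\sum_{i=1}^{2k}q^i-\sum_{e=1}^m a_e .
$$
Identify each $s\in\{\pm1\}^n$ satisfying $s_n=1$ with the edge set $S=\{e\in[m]:s_e=-1\}$. Then
$$
a^\top s=2\Big(\sum_{i=1}^{2k}q^i-\sum_{i=1}^{2k}\deg_S(i)\,q^i\Big),
$$
where $\deg_S(i)<q$ is the number of edges of $S$ at vertex $i$. By the uniqueness of expansions in base $q$, we have $a^\top s=0$ exactly when $S$ is a perfect matching, in which case $s_1\cdots s_n=(-1)^k$. As $n$ is even, the map $s\mapsto-s$ shows that the solutions with $s_n=-1$ contribute the same signed count. With $d$, $w$ and $K$ as in Lemma 2.3, we conclude that
$$
(-1)^kK\,M(w)\equiv4P\pmod q .
$$
Since $0\le4P\le2^{m+2}<q$, it suffices to compute the integer $K\,M(w)$.

To this end, set $R=16\lceil p\rceil d^2(|K|+1)$ and $v=Rw$, so that $r=\|v\|\ge R\ge6pd$. Ask the oracle for a number $\widetilde W$ within $1/r$ of $W_c(\mu,\nu_v)$, and compute a rational number $A$ within $1$ of
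$$
\frac{r^2}{p}\Big(1-(2/r)^p\,\widetilde W\Big). \tag{2}
$$
The oracle's error changes (2) by at most $2$, because $(2/r)^p\le2/r$. Lemma 2.2 and the identity $M(v)=R\,M(w)$ thus imply
$$
\Big|\frac{KA}{R}-K\,M(w)\Big|\le\frac{|K|}{R}\,(5pd^2+3)<\frac12 .
$$
Rounding $KA/R$ to the nearest integer therefore yields $K\,M(w)$, and hence $P$. All steps take polynomial time (see Appendix A). $\square$

**Corollary 2.4** (Hardness of approximation). In the setting of Theorem 2.1, it is #P-hard to approximate $W_c(\mu,\nu_v)$ with absolute error at most $1/\|v\|$ for a given nonzero $v\in\mathbb Z^d$.

*Proof.* The reduction, including the auxiliary call in Appendix A, uses only such instances and needs no higher accuracy. $\square$

The atoms in our reduction have polynomial bit length but lie exponentially far from the cube, so the *relative* accuracy in Corollary 2.4 is exponentially small. For $p=2$, distant atoms are not needed to prove Theorem 2.1. In that case (1) becomes the identity $4W_c(\mu,\nu_v)=\|v\|^2+d/3-2M(v)$, which holds for every $v\ne0$, and the atoms can be scaled into the cube.

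## Appendix A. Efficiency of the Reduction

Implied constants may depend on the fixed exponent $p$. Each entry of $a$ is at most $(4k+2m)q^{2k}$ in absolute value. Thus, the $d=m+2$ entries of $w$ have $\mathcal O(km)$ bits each, and the integers $K$, $R$, $v_i$ and $r^2$ have $\mathcal O(km^2)$ bits. Moreover, $W_c(\mu,\nu_v)\le r^p$, so $\widetilde W$ needs only $\mathcal O(\log r)$ bits.

The only step beyond rational arithmetic is the evaluation of (2). It requires a logarithm and an exponential to $\mathcal O(\log r)$ bits, which takes polynomial time (Brent, 1976). This settles the case of rational $p$.

Suppose now that $p$ is irrational, and possibly not even computable. With $r$ and $\widetilde W$ held fixed, the derivative of (2) with respect to the exponent is $\mathcal O(r^{p+3})$ throughout $[1,\infty)$. It therefore suffices to know $p$ to $\mathcal O(\log r)$ bits, and one more oracle call provides them. Take $d=1$ and $v=2^{\ell+1}+1$, so that the atoms are $-2^\ell$ and $2^\ell+1$. The distance from any point of $[0,1]$ to either atom lies between $2^\ell$ and $2^\ell+1$. Any answer $W'$ with error at most $1$ thus satisfies $W'=2^{\ell p}(1+\mathcal O(2^{-\ell}))$, which gives
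$$
\ell^{-1}\log_2W'=p+\mathcal O(2^{-\ell}).
$$
Choosing $\ell$ as a sufficiently large constant multiple of $\lceil\log_2 r\rceil$ yields the required precision.

## References

D. L. Barrow and P. W. Smith. Spline notation applied to a volume problem. *American Mathematical Monthly*, 86(1):50–51, 1979.

R. P. Brent. Fast multiple-precision evaluation of elementary functions. *Journal of the ACM*, 23(2):242–251, 1976.

M. E. Dyer and A. M. Frieze. On the complexity of computing the volume of a polyhedron. *SIAM Journal on Computing*, 17(5):967–974, 1988.

P. Gopalan, N. Nisan, and T. Roughgarden. Public projects, Boolean functions, and the borders of Border's theorem. *arXiv:1504.07687*, 2015.

G. A. Hanasusanto, D. Kuhn, and W. Wiesemann. A comment on "Computational complexity of stochastic programming problems". *Mathematical Programming*, 159:557–569, 2016.

R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum Press, 1972.

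J.-L. Marichal and M. J. Mossinghoff. Slices, slabs, and sections of the unit hypercube. *Online Journal of Analytic Combinatorics*, 3, 2008. arXiv:math/0607715.

G. Pólya. Berechnung eines bestimmten Integrals. *Mathematische Annalen*, 74:204–212, 1913.

B. Taşkesen, S. Shafieezadeh-Abadeh, and D. Kuhn. Semi-discrete optimal transport: Hardness, regularization and numerical solution. *Mathematical Programming*, 199:1033–1106, 2023a. Statement numbers refer to arXiv:2103.06263.

B. Taşkesen, S. Shafieezadeh-Abadeh, D. Kuhn, and K. Natarajan. Discrete optimal transport with independent marginals is #P-hard. *SIAM Journal on Optimization*, 33(2):589–614, 2023b. arXiv:2203.01161.

L. G. Valiant. The complexity of computing the permanent. *Theoretical Computer Science*, 8(2):189–201, 1979.
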